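\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}
\newcommand{\env}{\mathcal{E}_{(ci^{-\alpha},k)}}
\newcommand{\zipfs}{\mathcal{P}_{(\mathrm{zipf}(\alpha,k))}}
\newcommand{\Ck}{C_{k,\alpha}}

\title{A Short Proof for the Expected Redundancy of\\ Power-Law Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Word frequencies decay as a power of their rank, but a compressor does not
know which word has which rank. The main theorem of Falahatgar, Jafarpour,
Orlitsky, Pichapati, and Suresh states that for power laws of order
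$\alpha>1$ over $k$ symbols, the expected redundancy of $n<k$ samples is
$\Theta(n^{1/\alpha}\log k)$. We give a short, self-contained proof. Its lower
bound consists of counting the subsets of the observed symbols and applying
Jensen's inequality once. It needs no Poisson sampling, no concentration or
variance bound, and no entropy estimate. The proof also gives the exact
leading term for all $k>n$, and thereby corrects two constants in the original
statement.
\end{abstract}

\textbf{Keywords: Zipf's law, Universal compression, Expected redundancy,
Unordered envelopes}

\section{Introduction}
\subsection{Definitions}
A lossless code for length-$n$ sequences can be identified with a distribution
$q$ that spends $\log\frac1{q(x^n)}$ bits on the sequence $x^n$. If the symbols
are drawn independently from $p$, the ideal code spends $\log\frac1{p(x^n)}$
bits, where $p(x^n)=\prod_tp(x_t)$. When we know only that $p$ lies in a class
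$\cP$, the unavoidable average overhead is the \emph{expected redundancy}
\[
\bar R(\cP^n)\ed\min_q\max_{p\in\cP}\ \EE_p\log\frac{p(X^n)}{q(X^n)}.
\]

\subsection{Previous results}
For all distributions over a fixed alphabet of size $k$, the redundancy is
about $\frac{k-1}2\log n$ \citep{KT81}, and it stops being sublinear in $n$
once $k>n$. One remedy is to encode only the pattern of repetitions
\citep{OSZ04}. Another is to bound the probability of symbol $i$ by a known
envelope \citep{BGG09}. For the envelope $ci^{-\alpha}$, this reduces the
redundancy to $O(n^{1/\alpha})$ \citep{AJOS14}.

\citet{FJOPS15} placed the envelope on the \emph{sorted} probabilities and
arrived at the rate $n^{1/\alpha}\log k$. Their upper bound encodes the type of
the sequence. Most of their work goes into the lower bound, which passes to
Poisson sampling and then to types, invokes concentration of the number of
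distinct symbols, and estimates Poisson entropies in two ranges.

The closest work, and the simplest earlier lower bound we know, is that of
\citet[Theorem~5 and Corollary~6]{FFSU26}. Let $S$ be the set of observed
symbols. Using the chain rule twice, they show that every label-invariant code
has redundancy at least
\[
\EE\log\binom{k}{|S|}-H\bigl(S\bigm||S|\bigr),
\]
and they pass to arbitrary codes by symmetrization. Both terms must then be
estimated. The first is concave in $|S|$, so a lower bound needs control of the
fluctuations of $|S|$. The second is the entropy of a random set, to which the
whole tail of the distribution contributes. They obtain the exact leading term
for relabeled Zipf distributions when $k=n^{\nu+o(1)}$ with $\nu>1/\alpha$, and
note that the matching upper bound also follows from \citet{Hut13}. Their lower
bound has an $O(n^{1/\alpha})$ error term. This is finer than ours, and finer
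than the theorem requires.

\subsection{Distribution model}
We work in the model of \citet{FJOPS15}, where the encoder knows a power-law
bound on the $i$th largest probability, but not the symbol that carries it.
Our lower bound uses only one consequence of this: the encoder does not know
the \emph{set} of the $r$ likeliest symbols. The resulting bound is linear in
the probabilities that the individual symbols appear, so neither of the two
estimates above is needed.

Section~\ref{sec:prelim} recalls the original theorem and
Section~\ref{sec:results} summarizes what we prove.
Section~\ref{sec:distinct} contains two lemmas valid for all distributions, and
Section~\ref{sec:power} applies them to power laws.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation}
Logarithms are binary and the alphabet is $[k]=\{1,\ldots,k\}$. In a sequence
$x^n$, symbol $i$ occurs $\mu_i$ times. The vector $(\mu_1,\ldots,\mu_k)$ is the
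\emph{type} of $x^n$, and $S=\{i:\mu_i>0\}$ is its set of distinct symbols. The
sorted probabilities of $p$ are $p_{(1)}\ge\cdots\ge p_{(k)}$, and $\cP_{(p)}$
is the class of all relabelings of $p$.

Fix $\alpha>1$ and let $\gamma\ed\Gamma(1-1/\alpha)$. The distribution
$\mathrm{zipf}(\alpha,k)$ gives symbol $i$ probability $i^{-\alpha}/\Ck$, where
$1\le\Ck\le\zeta(\alpha)$. The lower index of a binomial coefficient may be
rounded either way.

\subsection{Problem statement}
The unordered power-law envelope class is
\[
\env\ed\{p:\ p_{(i)}\le ci^{-\alpha}\text{ for all }i\in[k]\}.
\]
It is nonempty exactly when $c\ge1/\Ck$, which we assume. It then contains
$\zipfs$, and the two classes coincide when $c=1/\Ck$. To treat both at once, we
let $c$ be any number in $[1/\Ck,B]$ for a fixed $B$. Implied constants depend
only on $\alpha$ and $B$, and $o(1)$ tends to zero as $n\to\infty$, uniformly in
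$c$ and in $k>n$.

Theorem~11 of \citet{FJOPS15} states that for $k>n$,
\begin{equation}
\label{eq:order}
\bar R(\env^n)=\Theta(n^{1/\alpha}\log k),
\end{equation}
along with the explicit bounds
\begin{align}
\bar R(\zipfs^n)&\ge\left(\log\binom{k}{a'n^{1/\alpha}}
 -a'\Bigl(1-\frac1\alpha\Bigr)n^{1/\alpha}\log\frac n{a'}\right)(1+o(1))
 +O(n^{1/\alpha}),\label{eq:oldlower}\\
\bar R(\env^n)&\le\log\binom{k}{an^{1/\alpha}}
 +a\Bigl(2-\frac1\alpha+2\log e\Bigr)n^{1/\alpha}\log\frac na+\log(n+1).
 \label{eq:oldupper}
\end{align}
Here $O(n^{1/\alpha})$ abbreviates two explicit terms whose values will not
matter. The printed constants are $a=c^{-1/\alpha}+c^2/(\alpha-1)$ and, for
$a'$, the same expression at $c=1/\Ck$.

\section{Results}
\label{sec:results}
The main step is the following inequality. For every distribution $p$ and every
nonempty set $A\subseteq[k]$,
\[
\bar R(\cP_{(p)}^n)\ \ge\ \EE_p|S\cap A|\cdot\log\frac k{|A|}\ -\ \EE_p|S|.
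\]

\textbf{Interpretation}: Relabel the alphabet at random, so that $A$ becomes a
uniformly random set of its size. Each member of this set that we learn is worth
at least $\log\frac k{|A|}$ bits. The sample, together with one flag bit per
distinct symbol, exhibits $|S\cap A|$ members. The flags account for at most
$|S|$ bits, so the rest is information that the sample carries about the labels.
Every universal code pays for that information.

Combining this inequality with a simple code, we show that for $k>n$,
\[
\bar R(\env^n)=(1+o(1))\,\gamma\,(cn)^{1/\alpha}\log\frac{k}{n^{1/\alpha}}.
\]
We obtain \eqref{eq:order} for both the envelope class and the Zipf class over
the whole range $k>n$. This includes $k=n^{1+o(1)}$, where the two main terms of
\eqref{eq:oldlower} cancel to first order and do not yield \eqref{eq:order}.

We also obtain \eqref{eq:oldlower} with $a'=\gamma\Ck^{-1/\alpha}$, and
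\eqref{eq:oldupper} for large $n$ with any $a>\gamma c^{1/\alpha}$, which covers
the printed $a$ whenever $c\ge1$. These thresholds are optimal. The change of
constants is necessary: Section~\ref{sec:explicit} gives a counterexample to
each of the two bounds as printed.

\section{Expected redundancy and the set of distinct elements}
\label{sec:distinct}
\subsection{Upper bound}
Like \citet{FJOPS15}, we describe the type and then the sequence within its
type. We describe the multiplicities independently, as do \citet{YB14}, using a
standard integer code in the style of \citet{Eli75}.

\begin{Lemma}
\label{lem:upper}
If $\EE_p|S|\le d\le k$ for all $p\in\cP$, then
\[
\bar R(\cP^n)\le d\log\frac{ek}d+2\max_{p\in\cP}\sum_{i=1}^k\log(1+np_i).
\]
\end{Lemma}
\begin{proof}
Let $N(x^n)$ be the number of sequences with the same type as $x^n$. They are
equally likely, so $p(x^n)\le1/N(x^n)$. Define
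\[
q(x^n)=\frac{e^{-d}}{N(x^n)}\prod_{i\in S}\frac{d}{k\,\mu_i(\mu_i+1)}.
\]
Sum first within each type, and then let every $\mu_i$ range over all
nonnegative integers. Since $\sum_{\mu\ge1}\frac1{\mu(\mu+1)}=1$, the total mass
of $q$ is at most $e^{-d}(1+d/k)^k\le1$, so normalizing $q$ only increases it.
Moreover,
\[
\log\frac{p(x^n)}{q(x^n)}\le d\log e+|S|\log\frac kd+2\sum_{i=1}^k\log(1+\mu_i).
\]
Take expectations and use $\EE\log(1+\mu_i)\le\log(1+np_i)$.
\end{proof}

\subsection{Lower bound}
The tools here are classical. We average over a prior \citep{Dav73} and use
Jensen's inequality as in the easy half of the variational formula of
\citet{DV83}. Inequality~\eqref{eq:subsets} is a weak form of the hypergeometric
bound of \citet{Hoe63}, and we prove it directly.

\begin{Lemma}
\label{lem:lower}
For every distribution $p$ over $[k]$ and every $A\subseteq[k]$ of size $r\ge1$,
\[
\bar R(\cP_{(p)}^n)\ge\EE_p|S\cap A|\cdot\log\frac kr-\EE_p|S|.
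\]
\end{Lemma}
\begin{proof}
Let $\sigma$ be a uniformly random permutation of $[k]$, let $p_\sigma$ give
symbol $\sigma(i)$ probability $p_i$, and set
\[
g_\sigma(x^n)=2^{-|S|}\,(k/r)^{|S\cap\sigma(A)|}.
\]
A fixed set $T$ lies in $\sigma(A)$ with probability
$\binom r{|T|}/\binom k{|T|}\le(r/k)^{|T|}$. Hence for every $x^n$,
\begin{equation}
\label{eq:subsets}
\EE_\sigma\,g_\sigma(x^n)
=2^{-|S|}\sum_{T\subseteq S}\Pr\bigl(S\cap\sigma(A)=T\bigr)\,(k/r)^{|T|}\le1,
\end{equation}
because each of the $2^{|S|}$ terms is at most one. Now draw $\sigma$, and then
draw $X^n$ from $p_\sigma$. For any code $q$, Jensen's inequality gives
\[
\EE\log\frac{q(X^n)\,g_\sigma(X^n)}{p_\sigma(X^n)}
\le\log\sum_{x^n}q(x^n)\,\EE_\sigma\,g_\sigma(x^n)\le0.
\]
Therefore
\[
\EE\log\frac{p_\sigma(X^n)}{q(X^n)}\ge\EE\log g_\sigma(X^n)
=\EE_p|S\cap A|\cdot\log\frac kr-\EE_p|S|,
\]
where the equality follows by undoing the relabeling. The left side is the
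redundancy of $q$ averaged over $\cP_{(p)}$, and the maximum is at least the
average.
\end{proof}

\section{Expected redundancy of unordered power laws}
\label{sec:power}
\subsection{Leading term}
To apply the lemmas we count distinct symbols. The calculation goes back to
\citet{Kar67}. Let
\[
m=(cn)^{1/\alpha}=\Theta(n^{1/\alpha}),\qquad h(x)=1-e^{-x^{-\alpha}},
\]
so that the envelope condition reads $np_{(i)}\le(i/m)^{-\alpha}$. The function
$h$ is decreasing, and
\[
\int_0^\infty h(x)\,dx=\int_0^\infty\!\!\int_0^{x^{-\alpha}}e^{-u}\,du\,dx
=\int_0^\infty u^{-1/\alpha}e^{-u}\,du=\gamma.
\]
A symbol of probability $t$ belongs to $S$ with probability $1-(1-t)^n$, and
\begin{equation}
\label{eq:appear}
1-e^{-nt}\le1-(1-t)^n\le1-e^{-nt}+t.
\end{equation}
The right inequality holds since
$(1-t)^n\ge e^{-nt}(1-t^2)^n\ge e^{-nt}(1-nt^2)\ge e^{-nt}-t$. Summing it over
the symbols shows that every $p\in\env$ satisfies
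\begin{equation}
\label{eq:distinct}
\EE_p|S|\le\sum_{i\ge1}h(i/m)+1\le\gamma m+1.
\end{equation}

\begin{Theorem}
\label{thm:main}
For $k>n$ and $1/\Ck\le c\le B$,
\[
\bar R(\env^n)=(1+o(1))\,\gamma\,(cn)^{1/\alpha}\log\frac k{n^{1/\alpha}}.
\]
Furthermore, $\bar R(\env^n)=\Theta(n^{1/\alpha}\log k)$ uniformly over all
$k>n\ge1$. Taking $c=1/\Ck$ gives both statements for $\zipfs$.
\end{Theorem}
\begin{proof}
Let $L=\log(k/n^{1/\alpha})$. Since $k>n$,
\begin{equation}
\label{eq:L}
(1-1/\alpha)\log n\le(1-1/\alpha)\log k\le L\le\log k.
\end{equation}
Assume first that $n$ is large.

\emph{Upper bound.} By \eqref{eq:distinct}, Lemma~\ref{lem:upper} applies with
$d=\gamma m+1\le k$. Bounding its sum by an integral, which converges because
$\alpha>1$, we get
\[
\bar R(\env^n)\le d\log\frac{ek}d+2m\int_0^\infty\log(1+x^{-\alpha})\,dx
=dL+O(m)=(1+o(1))\gamma mL.
\]

\emph{Lower bound.} Fix $j$ with $B\sum_{i>j}i^{-\alpha}\le1$. The entries of
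$(ci^{-\alpha})_{i\le k}$ sum to at least one, and those beyond the first $j$
sum to at most one. Scaling down the first $j$ entries therefore gives a
distribution $p$ with $p_i\le ci^{-\alpha}$ for all $i$, and equality for $i>j$.
As the envelope is decreasing, $\cP_{(p)}\subseteq\env$.

Take $A=[r]$ with $r=\lceil m\log n\rceil\le k$. By \eqref{eq:appear},
\[
\EE_p|S\cap A|\ge\sum_{i=j+1}^rh(i/m)\ge m\int_{(j+1)/m}^{\log n}h(x)\,dx
=(1-o(1))\gamma m.
\]
By \eqref{eq:L}, $\log(k/r)=L-O(\log\log n)=(1-o(1))L$.
Lemma~\ref{lem:lower} and \eqref{eq:distinct} now give
\[
\bar R(\env^n)\ge(1-o(1))\gamma mL-(\gamma m+1)=(1-o(1))\gamma mL.
\]

This proves the first statement and, by \eqref{eq:L}, the second for $n$ beyond
some constant $n_0$. For $n\le n_0$, the uniform code has redundancy at most
$n_0\log k$, while Lemma~\ref{lem:lower} with $p=\mathrm{zipf}(\alpha,k)$ and
$A=\{1\}$ gives the lower bound $(\log k)/\zeta(\alpha)-n_0$. This leaves
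finitely many pairs $(n,k)$. For each of them $\zipfs$ has two distinct members,
and hence positive redundancy.
\end{proof}

\subsection{Explicit bounds}
\label{sec:explicit}
We finish by rewriting Theorem~\ref{thm:main} in the form of the original
bounds.

\begin{Corollary}
Fix $c$ and $a>\gamma c^{1/\alpha}$, and let $a'=\gamma\Ck^{-1/\alpha}$. Then
\eqref{eq:oldlower} and \eqref{eq:oldupper} hold for all large $n$ and all
$k>n$.
\end{Corollary}
\begin{proof}
Since $(k/s)^s\le\binom ks\le(ek/s)^s$, for $b=\Theta(1)$ we have
\begin{equation}
\label{eq:binom}
\log\binom k{bn^{1/\alpha}}=(1+o(1))\,b\,n^{1/\alpha}L.
\end{equation}
By Theorem~\ref{thm:main}, the first term on the right of \eqref{eq:oldupper}
already exceeds $\bar R(\env^n)$ for large $n$, and the other two are positive.
Likewise, $\bar R(\zipfs^n)=(1+o(1))\log\binom k{a'n^{1/\alpha}}$, and the
remaining terms of \eqref{eq:oldlower} have a negative sum for large $n$.
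\end{proof}

For $c\ge1$ the corollary covers the printed $a$. Indeed,
$h(x)<\min(1,x^{-\alpha})$ gives $\gamma<\frac\alpha{\alpha-1}$, and by the
weighted arithmetic--geometric mean inequality,
\[
c^{-1/\alpha}+\frac{c^2}{\alpha-1}
\ge\frac\alpha{\alpha-1}\,c^{(\alpha+1)/\alpha^2}>\gamma c^{1/\alpha}.
\]
Some lower limit on $n$ is needed, since with the printed $a$ the right side of
\eqref{eq:oldupper} is negative at $\alpha=k=2$ and $c=n=1$.

To see that the thresholds are optimal, take $k=2^n$. By \eqref{eq:binom}, the
right sides of \eqref{eq:oldlower} and \eqref{eq:oldupper} are then
$(a'+o(1))n^{1/\alpha}L$ and $(a+o(1))n^{1/\alpha}L$. Theorem~\ref{thm:main}
therefore forces
\[
a'\le\gamma\,\zeta(\alpha)^{-1/\alpha}+o(1)
\qquad\text{and}\qquad a\ge\gamma c^{1/\alpha}.
\]
The printed constants can violate both conditions. For $\alpha=2$, the printed
$a'$ tends to $\zeta(2)^{1/2}+\zeta(2)^{-2}>1.65$, whereas
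$\gamma\,\zeta(2)^{-1/2}=\sqrt{6/\pi}<1.39$. For $\alpha=1.1$ and $c=1/2$, the
printed $a$ is below $4.5$, whereas $\gamma c^{1/\alpha}>\Gamma(1/11)/2>5$.

\end{document}
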